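\documentclass[twoside,leqno]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmicx,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large On Optimal Row Reordering For Sparse Matrices In\\ One-Dimensional Variable Block Row Format}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The 1D-VBR format of Ahrens and Boman groups the rows of a sparse matrix and stores one dense block for each column that a group touches. When groups consist of adjacent rows, the cheapest grouping can be found in linear time. We study what is possible when the rows may be reordered. Suppose that groups have at most $b$ rows and that a block of height $u$ costs $\beta_u$, for a fixed positive nondecreasing table $\beta$. The classical greedy rule, which takes polynomial time for fixed $b$, achieves an approximation ratio $\eta(\beta)\le 1+\ln b$ given by an explicit formula. We prove that for each $\eps>0$, all sufficiently large $b$, and every such table, no polynomial time algorithm achieves the ratio $\eta(\beta)-\eps\ln b$, assuming that SAT cannot be solved in randomized time $N^{O(\log N)}$. Under this assumption, the best possible ratio is $(1+o(1))\ln b$ for minimizing the number of blocks, and $(1+o(1))\ln s$ for minimizing memory when an index is $s$ times as large as a value. The proof indexes rows by elements of a Heisenberg group and columns by cosets, so that rows can share many columns in the intended ways and in essentially no others.
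\end{abstract}

\section{Introduction}

A \textbf{sparse} matrix spends much of its storage, and much of its multiplication time, on the locations of its nonzeros. Blocked formats reduce this overhead by letting several entries share one index. The price is that some zeros must be stored, so the benefit depends on which entries are placed together.

Ahrens and Boman \cite{AB} made this choice into an optimization problem. They showed that grouping both rows and columns optimally is NP-hard, and introduced the \textbf{1D-VBR} format, which groups only rows. Their dynamic program finds the best grouping of adjacent rows in linear time, under cost models for block count, memory, and measured runtime. They observed that the same models make sense when groups are not contiguous, and suggested that their work could guide that case.

The noncontiguous case matters whenever similar rows are scattered through the matrix. Reordering is used to prepare matrices for multiplication \cite{PH}, for preconditioning \cite{Saad}, and for tensor accelerators \cite{Labini}. Since the dynamic program is optimal for any given order, the remaining question is how good an order we can compute.

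One answer comes from set cover. If groups have at most $b$ rows, we can list them all and choose greedily, losing a factor of at most $1+\ln b$. For arbitrary families of sets, this is nearly the best possible \cite{Feige,Trevisan}. However, the cost of a group of rows is far from arbitrary. It is the size of a union, which is submodular, and rows that resemble a common row tend to resemble each other. One could reasonably hope that this structure makes reordering easier than set cover.

We show that, to leading order in $\ln b$, it does not. To each positive nondecreasing table $\beta$ of block costs we associate a number $\eta(\beta)$, which the greedy rule achieves when there is no separate charge per group. Our main result, Theorem~\ref{thm:main}, says that for fixed $\eps>0$ and large $b$, the ratio $\eta(\beta)-\eps\ln b$ cannot be achieved in polynomial time, unless SAT has a randomized algorithm running in time $N^{O(\log N)}$. This holds for every table, even on matrices with $O(\log m)$ nonzeros in each of their $m$ rows. Under that assumption, it determines the approximability of both the block count and the memory footprint, including the leading constant.

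The upper bound is a routine use of a known method, and our contribution is the lower bound. It is asymptotic in $b$, and gives no useful number for the heights $8$ and $16$ used in \cite{AB}. Its proof is in Appendix~\ref{app:hard}.

\section{Partitioning}

Let $A$ be a matrix with $m$ rows, none of them empty, and let $v_i$ be the set of columns in which row $i$ is nonzero. A \textbf{partition} $\Pi$ divides the rows into nonempty \textbf{parts}, which need not be contiguous. The \textbf{height} of a part $S$ is $|S|$, and its \textbf{pattern} is
\[
\gamma(S)=\bigcup_{i\in S}v_i .
\]
The 1D-VBR format stores one dense $|S|\times1$ \textbf{block} for each column of $\gamma(S)$, together with the index of that column. We write $H_b=1+\frac12+\dots+\frac1b\le 1+\ln b$.

\section{Partitioning Problem Statement}

A \textbf{cost table} consists of a height limit $b$, rational block costs $0<\beta_1\le\dots\le\beta_b$, and rational part costs $\alpha_1,\dots,\alpha_b\ge0$. The table describes a machine, so we regard it as fixed. Only the matrix is part of the input.

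\begin{Definition}[Row Reordering]\label{def:problem}
Given $A$, find a partition $\Pi$ into parts of height at most $b$ which minimizes
\[
f(\Pi)=\sum_{S\in\Pi}\bigl(\alpha_{|S|}+\beta_{|S|}\,|\gamma(S)|\bigr).
\]
\end{Definition}

This is the one-dimensional cost function of \cite{AB}, without the contiguity constraint. Equivalently, we seek the row permutation for which their dynamic program returns the smallest cost. An algorithm \textbf{achieves ratio $\rho$} if it always returns a partition costing at most $\rho$ times the optimum. A randomized algorithm must do so with probability at least $2/3$.

Two tables deserve names. The \textbf{block count} has $\alpha_u=0$ and $\beta_u=1$. The \textbf{memory footprint}, measured in values and up to an additive constant, has
\begin{equation}\label{eq:memory}
\alpha_u=3s,\qquad \beta_u=s+u,
\end{equation}
where $s$ is the size of an index divided by the size of a value. For the memory footprint we will also allow parts of unlimited height.

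If $k$ rows have patterns within a common set of columns, we may store them together or in smaller groups. The lowest price per row and per column among these group sizes is
\[
p_k=\min_{1\le k'\le k}\beta_{k'}/k' .
\]
We define the \textbf{harmonic ratio} of the table as
\begin{equation}\label{eq:eta}
\eta(\beta)=\max_{1\le u\le b}\frac{p_1+\dots+p_u}{\beta_u}.
\end{equation}
Since $p_k\le\beta_u/k$ for $k\le u$, we have $1\le\eta\le H_b$. The block count has $\eta=H_b$, while $\beta_u=\sqrt u$ has $\eta\le2$. The ratio is large when there is a long range of heights over which a taller block costs little more, as happens with index overhead or vector padding.

\subsection{Related Problems}

When each row has two nonzeros, minimizing the block count is the SONET edge partition problem, which is NP-hard \cite{GHLO}. The related traffic grooming problem is APX-hard for fixed capacity \cite{APS}, and has logarithmic approximations based on set cover \cite{FMSZ}. The published lower bounds that we know for problems of this kind with fixed part size are NP-hardness and APX-hardness.

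Minimizing the block count is also a form of hypergraph partitioning under the connectivity metric. Papp, Anegg, and Yzelman \cite{PAY} prove strong inapproximability for that metric, but with a few parts whose size grows with the input. For set cover with sets of size at most $b$, Trevisan \cite{Trevisan} derived hardness $\ln b-O(\ln\ln b)$ from the work of Feige \cite{Feige}. That result does not apply here directly. A set cover instance lists the sets that may be used, whereas in Definition~\ref{def:problem} every set of at most $b$ rows may be used, at a price determined by the matrix.

\section{Heuristics}

Existing reordering methods compare patterns directly. Ashcraft \cite{Ashcraft} finds identical rows by hashing, and Saad \cite{Saad} also merges rows with high cosine similarity. Pinar and Heath \cite{PH} use traveling salesperson heuristics to bring nonzeros next to each other. Sylos Labini et al.\ \cite{Labini} merge rows by Jaccard similarity and prove a lower bound on the density of the resulting blocks. That bound limits the number of stored zeros, but does not compare the result with the best partition. Theorem~\ref{thm:main} applies to all of these methods, with or without a subsequent pass of the dynamic program.

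\section{Greedy Algorithm}

The following algorithm is Chv\'atal's rule \cite{Chvatal}, applied to all possible parts.

\begin{algorithm}\label{alg:greedy}
Given $A$ and a cost table, compute a partition $\Pi$.
\begin{algorithmic}[1]
\small
\Function{GreedyPartitioner}{$A$, $b$, $\alpha$, $\beta$}
\State $\Pi\gets\emptyset$, $I\gets\{1,\dots,m\}$
\While{$I\ne\emptyset$}
\State Choose $S\subseteq I$ with $1\le|S|\le b$ minimizing $(\alpha_{|S|}+\beta_{|S|}|\gamma(S)|)/|S|$
\State $\Pi\gets\Pi\cup\{S\}$, $I\gets I\setminus S$
\EndWhile
\State \Return $\Pi$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:greedy}
Algorithm~\ref{alg:greedy} achieves ratio $\eta(\beta)$ if $\alpha=0$, and ratio $H_b$ if $\alpha$ is nondecreasing.
\end{proposition}

\begin{proof}
Divide the cost of each chosen part equally among its rows. Let $S^*$ be a part of height $u$ in an optimal partition, and order its rows by when they are removed. When the $k$th row from the end is removed, at least $k$ rows of $S^*$ are available. If $\alpha=0$, any $k'\le k$ of them could be taken at a price of at most $\beta_{k'}|\gamma(S^*)|/k'$ each, so this row pays at most $p_k|\gamma(S^*)|$. In total, $S^*$ pays at most $\eta\beta_u|\gamma(S^*)|$. If $\alpha$ is nondecreasing, the same row pays at most $1/k$ of the cost of $S^*$.
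\end{proof}

\subsection{Runtime and Extensions}

The algorithm examines $O(m^{b})$ sets in each of at most $m$ rounds. This is polynomial for fixed $b$, although it is not practical.

For the memory footprint with unlimited height, take $b=\lceil s\ln s\rceil$. Splitting a part $S$ into $\lceil |S|/b\rceil$ parts of height at most $b$ raises its cost by at most
\begin{equation}\label{eq:split}
\frac{|S|}{b}\bigl(3s+s|\gamma(S)|\bigr)\le\frac{4}{\ln s}\,|S|\,|\gamma(S)| .
\end{equation}
Thus, imposing this limit costs a factor of at most $1+4/\ln s$.

\section{Results}

Our lower bound uses the following complexity assumption.
\begin{quote}
($\ast$) SAT on formulas of size $N$ has no bounded-error randomized algorithm with running time $N^{O(\log N)}$.
\end{quote}

\begin{theorem}\label{thm:main}
Assume \textup{($\ast$)}. For every $\eps>0$ there is a $b_0$ such that, for every cost table with $b\ge b_0$, no randomized polynomial time algorithm for Row Reordering achieves ratio
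\[
\eta(\beta)-\eps\ln b .
\]
This remains true when each row has $O(\log m)$ nonzeros, with a constant depending on $\eps$ and the table.
\end{theorem}

For $\alpha=0$, Proposition~\ref{prop:greedy} and Theorem~\ref{thm:main} locate the best ratio within $o(\log b)$, uniformly over all tables.

\begin{corollary}\label{cor:models}
Assume \textup{($\ast$)}. The best ratio achievable in polynomial time is $(1+o(1))\ln b$ for the block count with fixed height limit $b$, as $b\to\infty$. It is $(1+o(1))\ln s$ for the memory footprint with fixed $s$ and unlimited height, as $s\to\infty$.
\end{corollary}

\begin{proof}
The block count has $\eta=H_b$. For the memory footprint, \eqref{eq:split} lets us impose $b=\lceil s\ln s\rceil$ while changing ratios by a factor of $1+o(1)$. The greedy ratio is then at most $H_b=(1+o(1))\ln s$. Since $p_k=1+s/k$, taking $u=\lceil s/\ln s\rceil$ in \eqref{eq:eta} gives $\eta\ge sH_u/(s+u)=(1-o(1))\ln s$.
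\end{proof}

The proof of Theorem~\ref{thm:main} has three ingredients. The first is Feige's hard covering instance. The second is a transfer lemma, which places such an instance inside any collection of partitions of a set into large, nearly disjoint \textbf{cells}. We label each cell with a random set of the instance, and keep the points whose labels describe an element. The lemma is in the spirit of the sparse transference theorems of Conlon and Gowers \cite{CG} and Schacht \cite{Schacht}, and we thin out the points by sampling, as Trevisan does \cite{Trevisan}. The points that remain become our rows.

The third ingredient supplies the cells and the columns. Columns are the buckets of a locality-sensitive hash \cite{IM}, under which each cell meets at most $t\approx b^{\eps}$ buckets. The difficulty is to prevent other cheap parts. If the cells were axis-parallel lines in a grid, hashed one coordinate at a time, then a whole plane would meet only $t^2$ buckets, and leftover rows could be gathered cheaply within planes. We therefore replace the grid with a Heisenberg group, in which steps in different directions do not commute. We prove that any set of at most $b$ points in this group meets nearly as many buckets as it would if we split it suitably among cells and paid for each piece separately. Coset geometries of such groups also appear in constructions of high-dimensional expanders \cite{KO}.

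\section{Conclusions}

Contiguity is what makes optimal 1D-VBR partitioning easy. Without it, and under ($\ast$), the greedy ratio is optimal to leading order for both the block count and the memory footprint. Substantially better guarantees for large heights will have to use assumptions about the matrix.

Several questions remain. Our reduction has quasi-polynomial size, and we do not know how to obtain the same bound from $\mathrm{P}\ne\mathrm{NP}$. The theorem says nothing about tables with $\eta=o(\log b)$, and it does not treat a constant number of nonzeros per row. It would also be useful to know the exact ratios for the small heights used in practice.

\begin{thebibliography}{99}\small
\bibitem{AB} P.~Ahrens and E.~G. Boman. On optimal partitioning for sparse matrices in variable block row format. arXiv:2005.12414, 2020.
\bibitem{PH} A.~Pinar and M.~T. Heath. Improving performance of sparse matrix-vector multiplication. In \emph{Proc.\ ACM/IEEE Supercomputing}, 1999.
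\bibitem{Saad} Y.~Saad. Finding exact and approximate block structures for ILU preconditioning. \emph{SIAM J. Sci.\ Comput.}, 24(4):1107--1123, 2003.
\bibitem{Labini} P.~Sylos Labini, M.~Bernaschi, F.~Silvestri, and F.~Vella. Blocking techniques for sparse matrix multiplication on tensor accelerators. arXiv:2202.05868, 2022.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4):634--652, 1998.
\bibitem{Trevisan} L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. In \emph{Proc.\ STOC}, 2001.
\bibitem{GHLO} O.~Goldschmidt, D.~S. Hochbaum, A.~Levin, and E.~V. Olinick. The SONET edge-partition problem. \emph{Networks}, 41(1):13--23, 2003.
\bibitem{APS} O.~Amini, S.~P\'erennes, and I.~Sau. Hardness and approximation of traffic grooming. \emph{Theoret.\ Comput.\ Sci.}, 410, 2009.
\bibitem{FMSZ} M.~Flammini, L.~Moscardelli, M.~Shalom, and S.~Zaks. Approximating the traffic grooming problem. In \emph{Proc.\ ISAAC}, 2005.
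\bibitem{PAY} P.~A. Papp, G.~Anegg, and A.~N. Yzelman. Partitioning hypergraphs is hard: Models, inapproximability, and applications. arXiv:2208.08257, 2022.
\bibitem{Ashcraft} C.~Ashcraft. Compressed graphs and the minimum degree algorithm. \emph{SIAM J. Sci.\ Comput.}, 16(6):1404--1411, 1995.
\bibitem{Chvatal} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Math.\ Oper.\ Res.}, 4(3):233--235, 1979.
\bibitem{CG} D.~Conlon and W.~T. Gowers. Combinatorial theorems in sparse random sets. \emph{Ann.\ of Math.}, 184(2):367--454, 2016.
\bibitem{Schacht} M.~Schacht. Extremal results for random discrete structures. \emph{Ann.\ of Math.}, 184(2):333--365, 2016.
\bibitem{IM} P.~Indyk and R.~Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In \emph{Proc.\ STOC}, 1998.
\bibitem{KO} T.~Kaufman and I.~Oppenheim. Construction of new local spectral high dimensional expanders. In \emph{Proc.\ STOC}, 2018.
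\bibitem{AS} S.~Arora and S.~Safra. Probabilistic checking of proofs: A new characterization of NP. \emph{J. ACM}, 45(1):70--122, 1998.
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3):501--555, 1998.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3):763--803, 1998.
\end{thebibliography}

\appendix

\section{Improving on the Greedy Partitioner is Hard}\label{app:hard}

Fix $0<\eps\le1/100$. We prove Theorem~\ref{thm:main} with $33\eps$ in place of $\eps$. Throughout, $b$ is larger than a constant depending only on $\eps$, and $t$ is the power of two in $[b^{\eps},2b^{\eps})$. We first state three lemmas and deduce the theorem. Sections~\ref{sec:cover}, \ref{sec:transfer}, and~\ref{sec:hash} prove the lemmas.

\begin{Definition}[Layered System]
A layered system consists of disjoint finite sets $V_1,\dots,V_d$ of \textbf{vertices}, positive weights $w$ which sum to $1$ on each $V_j$, and a probability distribution $\mu$ on $V_1\times\dots\times V_d$. For a set $W$ of vertices, $\miss(W)$ is the probability that no coordinate of $e\sim\mu$ lies in $W$.
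\end{Definition}

We use $\nu$ for an integer such that every weight is at least $1/\nu$. In particular, $|V_j|\le\nu$. We are free to increase $\nu$.

\begin{lemma}\label{lem:cover}
There are constants $d\ge2$ and $w_0\le1$, with $d/w_0\le b^{\eps}$, and a polynomial time reduction from SAT to layered systems with $d$ layers and polynomially bounded $\nu$, with the following properties. If the formula is satisfiable, some $W^*$ has $w(W^*)=w_0$ and $\miss(W^*)=0$. Otherwise, for all $W$ and all $0<\Lambda\le b$,
\[
w(W)/w_0+\Lambda\miss(W)\ge(1-2\eps)\ln\Lambda .
\]
\end{lemma}

\begin{Definition}[Frame]
A frame is a finite set $Z$ with $d$ partitions $\mathcal P_1,\dots,\mathcal P_d$, each into $M$ cells of size $Q$, such that cells from different partitions share at most one point. We write $c_j(z)$ for the cell of $\mathcal P_j$ containing $z$.
\end{Definition}

The points of one cell lie in distinct cells of any other partition, so $M\ge Q$. Given a frame and a layered system, a \textbf{random labeling} gives each $c\in\mathcal P_j$ an independent label $\ell(c)\in V_j$ with distribution $w$. Write $\ell(z)=(\ell(c_1(z)),\dots,\ell(c_d(z)))$, and give the point $z$ the weight
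\[
\omega(z)=\frac{\mu(\ell(z))}{|Z|\prod_j w(\ell(c_j(z)))} .
\]
Then $\E\omega(z)=1/|Z|$ and $\omega(z)\le\nu^d/|Z|$. For a set $F$ of cells, let $\overline F$ be the set of points in no cell of $F$.

\begin{lemma}\label{lem:transfer}
Fix at most $b$ values of $\Lambda$ in $(0,b]$. If $\nu$ is sufficiently large in terms of $b$ and $d$, and $Q\ge\nu^{30d}$, then with probability at least $0.99$, for each of these $\Lambda$ and every set $F$ of cells,
\[
|F|/M+\Lambda\,\omega(\overline F)\ge\min_W\bigl(w(W)+\Lambda\miss(W)\bigr)-1/\nu .
\]
\end{lemma}

A \textbf{hash} is a random partition of $Z$ into \textbf{buckets}. Let $\Gamma(S)$ be the expected number of buckets which meet $S$.

\begin{lemma}\label{lem:hash}
For all $d\ge2$ and $q\ge1$, there is a frame with $Q=2^q$ and $|Z|\le2^{d^2q^2}$, together with a hash, such that:
\begin{enumerate}
\item[(a)] Every cell always meets at most $t$ buckets.
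\item[(b)] Every $S\subseteq Z$ with $|S|\le b$ can be split into pieces, each contained in a cell, whose sizes $k_1,k_2,\dots$ satisfy
\[
\Gamma(S)\ge(1-2\eps)\sum_i\frac{t\,k_i}{t+k_i}.
\]
\end{enumerate}
The frame can be built, and the hash sampled, in time polynomial in $|Z|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eta>33\eps\ln b$, since otherwise there is nothing to prove. Let $u$ attain the maximum in \eqref{eq:eta}.

\smallskip\noindent\emph{The matrix.}
Apply Lemma~\ref{lem:cover} to a formula of size $N$, and take $\nu=N^{O(1)}$ sufficiently large. Take the frame of Lemma~\ref{lem:hash} with $q=\lceil30d\log_2\nu\rceil$, so that $|Z|=N^{O(\log N)}$, and label it randomly. Put
\[
m_0=\eps u w_0M .
\]
Form a set $R$ by keeping each $z\in Z$ independently with probability $m_0\omega(z)$. This probability is at most $b\nu^d/Q\le1$. The points of $R$ are our rows, so $m=|R|$.

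Sample $J=\lceil C_0\ln(m+2)\rceil$ independent hashes, where $C_0$ is a large constant depending on $\eps$ and the table. Create one column for each bucket of each hash, with nonzeros in the rows that the bucket contains. Every row has exactly $J$ nonzeros. We choose $C_0$ so that all $\alpha_k\le\eps\beta_1J$.

For a nonempty $S\subseteq R$ with $|S|\le b$, the number $|\gamma(S)|$ is a sum of $J$ independent variables in $[1,b]$, each with mean $\Gamma(S)\ge1$. There are at most $(m+2)^b$ such sets. By Hoeffding's inequality, if $C_0$ is large enough, then with probability at least $0.99$ all of them satisfy
\begin{equation}\label{eq:columns}
|\gamma(S)|\ge(1-\eps)J\,\Gamma(S).
\end{equation}
We measure costs in units of $T=w_0M\beta_u tJ$.

\smallskip\noindent\emph{Satisfiable formulas.}
Let $F^*$ be the cells whose labels lie in $W^*$. Every point with $\omega(z)>0$ lies in such a cell. The Chernoff bound gives $|F^*|\le(1+\eps)w_0M$ with probability at least $0.99$. Since $\E|R|=m_0$, Markov's inequality gives $|R|\le20m_0$ with probability at least $0.95$.

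Assign each row to a cell of $F^*$ containing it, and split the rows of each cell into as few parts of height at most $u$ as possible. There are at most $|F^*|+|R|/u\le(1+21\eps)w_0M$ parts. By Lemma~\ref{lem:hash}(a), each costs at most $(1+\eps)\beta_utJ$. Thus, with probability at least $0.9$, the optimum is at most
\begin{equation}\label{eq:yes}
(1+23\eps)\,T .
\end{equation}

\smallskip\noindent\emph{Unsatisfiable formulas.}
Condition on the labeling. For any set $F$ of cells, $X=|R\cap\overline F|$ is a sum of independent indicators with mean $\lambda=m_0\omega(\overline F)$. Since $\E e^{-X}\le e^{-\lambda/2}$, we have $\Pr[X<\lambda/2-dM]\le e^{-dM}$. There are $2^{dM}$ sets $F$, so with probability at least $0.99$ all of them satisfy
\[
|R\cap\overline F|\ge\tfrac12m_0\,\omega(\overline F)-dM .
\]
Let $C=b^{2\eps}$. For $x=1,\dots,u$, let $\Lambda_x=\eps u/(2Cx)$, so that $m_0/(2Cx)=w_0M\Lambda_x$. Apply Lemma~\ref{lem:transfer} to the values $w_0\Lambda_x$, and then Lemma~\ref{lem:cover}. Using $1/\nu\le w_0$ and $d/C\le w_0$, we obtain for all $F$ and $x$
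\begin{equation}\label{eq:uncovered}
|F|+\frac{|R\cap\overline F|}{Cx}\ge w_0M\bigl((1-2\eps)\ln\Lambda_x-2\bigr).
\end{equation}
Both \eqref{eq:columns} and \eqref{eq:uncovered} hold with probability at least $0.9$, and we assume that they do.

Let $\Pi$ be any partition. Split each of its parts by Lemma~\ref{lem:hash}(b), and let $k_1,k_2,\dots$ be the sizes of all the resulting pieces. Define $B_k=kp_k\le\beta_k$. By \eqref{eq:columns} and the monotonicity of $\beta$,
\begin{equation}\label{eq:pieces}
f(\Pi)\ge(1-3\eps)\,tJ\sum_iB_{k_i}\frac{k_i}{t+k_i}.
\end{equation}
For a given $x$, let $F$ contain one cell around each piece of size at least $Cx$. All rows of $R\cap\overline F$ lie in smaller pieces, so \eqref{eq:uncovered} gives
\begin{equation}\label{eq:threshold}
\sum_i\min\Bigl(1,\frac{k_i}{Cx}\Bigr)\ge w_0M\bigl((1-2\eps)\ln\Lambda_x-2\bigr).
\end{equation}

We now combine these inequalities over $x$. Put $B_0=0$ and $\Delta_x=B_x-B_{x-1}$. Since $p$ is nonincreasing, $\Delta_x\le p_x$. Also $\Delta_x\ge0$, because either $p_x=p_{x-1}$, or $B_x=\beta_x\ge B_{x-1}$. We claim that for $1\le k\le b$,
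\begin{equation}\label{eq:mixture}
\sum_{x\le u}\Delta_x\min\Bigl(1,\frac{k}{Cx}\Bigr)\le(1+\eps)B_k\frac{k}{t+k}.
\end{equation}
Indeed, the terms with $x\le k$ total at most $B_k\min(1,k/C)$, which is at most $(1+t/C)B_kk/(t+k)$. The terms with $x>k$ total at most $(k/C)p_k\ln b=B_k(\ln b)/C$, and $1\le(1+t)k/(t+k)$. Since $(t+(1+t)\ln b)/C\le\eps$ for large $b$, the claim follows.

Next, $\sum_{x\le u}\Delta_x=B_u\le\beta_u$, and
\[
\eta\beta_u=\sum_{k\le u}\frac{B_k}{k}=\sum_{x\le u}\Delta_x\sum_{k=x}^{u}\frac1k\le\beta_u+\sum_{x\le u}\Delta_x\ln\frac ux .
\]
Using $\eta\le1+\ln b$, it follows that for large $b$,
\[
\sum_{x\le u}\Delta_x\bigl((1-2\eps)\ln\Lambda_x-2\bigr)
\ge\beta_u\Bigl((1-2\eps)(\eta-1)-\ln\frac{2C}{\eps}-2\Bigr)
\ge\beta_u(\eta-5\eps\ln b).
\]
Multiply \eqref{eq:threshold} by $\Delta_x$, sum over $x$, and apply \eqref{eq:mixture} and \eqref{eq:pieces}. We find that
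\begin{equation}\label{eq:no}
f(\Pi)\ge(1-4\eps)(\eta-5\eps\ln b)\,T .
\end{equation}

\smallskip\noindent\emph{The gap.}
The ratio of \eqref{eq:no} to \eqref{eq:yes} is at least $(1-27\eps)(\eta-5\eps\ln b)$, which exceeds $\eta-33\eps\ln b$ for large $b$. An algorithm achieving the latter ratio, repeated a few times, would therefore decide SAT with bounded error in time $N^{O(\log N)}$.
\end{proof}

\subsection{Proving Lemma~\ref{lem:cover}}\label{sec:cover}

This is a form of Feige's construction \cite{Feige}, and we include it to obtain the exact statement that we need. A \textbf{Label Cover} instance is a biregular bipartite graph on $U\cup U'$, with a map $\pi_f:\Sigma\to\Sigma'$ for each edge $f$. An assignment $\sigma$ of labels satisfies $f=xx'$ if $\pi_f(\sigma(x))=\sigma(x')$. By the PCP theorem \cite{AS,ALMSS} and parallel repetition \cite{Raz}, for each constant $0<\delta<1/2$ it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can. Moreover, $|\Sigma|,|\Sigma'|\le\delta^{-O(1)}$, with an absolute constant in the exponent.

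Let $\kappa=\lceil1/\eps\rceil$ and $G=\kappa\lceil\ln b\rceil$. Take $\delta=\eps/(\kappa G)^2$ and $\theta=1/(1+G)$. There is one layer for each pair $(i,a)\in\{1,\dots,\kappa\}\times\Sigma$. It contains a vertex $(i,a,x)$ of weight $\theta/|U|$ for each $x\in U$, and a \textbf{blank} vertex of weight $1-\theta$. Put $d=\kappa|\Sigma|$ and $w_0=\kappa\theta$. Then $d/w_0$ is polynomial in $\ln b$, and so at most $b^{\eps}$.

To sample from $\mu$, choose a uniform $x'\in U'$ and $\kappa$ independent uniform edges $f_i=x_ix'$ at $x'$. Also choose a uniform function $\chi:\Sigma'\to\{1,\dots,\kappa\}$. The coordinate in layer $(i,a)$ is $(i,a,x_i)$ if $\chi(\pi_{f_i}(a))=i$, and is blank otherwise. For fixed $b$, this distribution has polynomial support.

If $\sigma$ satisfies every edge, let $W^*$ consist of all vertices $(i,\sigma(x),x)$. It has weight $w_0$, and contains the coordinate in layer $(i,\sigma(x_i))$ for $i=\chi(\sigma(x'))$.

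Now suppose that at most a fraction $\delta$ can be satisfied. We may assume $\Lambda\ge1$. If $W$ contains a blank, then $w(W)/w_0\ge G/\kappa\ge\ln\Lambda$. Otherwise, let $L_{i,x}=\{a:(i,a,x)\in W\}$ and $\lambda=\sum_i|L_{i,x_i}|$. By biregularity, $w(W)/w_0=\E[\lambda/\kappa]$.

Call the tuple $(f_1,\dots,f_\kappa)$ \textbf{bad} if $\lambda\le G$ and two of the sets $\pi_{f_i}(L_{i,x_i})$ intersect. Suppose that this happens with probability $P$ for a particular pair $i\ne i'$. Label each $x$ with a random element of $L_{i,x}$. Label each $x'$ by choosing a random edge $f=xx'$ and applying $\pi_f$ to a random element of $L_{i',x}$. (Use any label when a list is empty.) This satisfies an expected fraction at least $P/G^2$ of the edges, so $P\le G^2\delta$. Hence a tuple is bad with probability at most $\kappa^2G^2\delta=\eps$.

Fix a tuple which is not bad. If $\lambda>G$, then $\lambda/\kappa\ge\ln\Lambda$. Otherwise the projected lists are disjoint, and over the choice of $\chi$, the sample misses $W$ with probability at least $(1-1/\kappa)^{\lambda}\ge e^{-y}$, where $y=\lambda/(\kappa-1)$. In that case,
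\[
\lambda/\kappa+\Lambda e^{-y}\ge(1-1/\kappa)(y+\Lambda e^{-y})\ge(1-\eps)\ln\Lambda .
\]
Averaging over tuples proves the lemma. \qed

\subsection{Proving Lemma~\ref{lem:transfer}}\label{sec:transfer}

Fix $\Lambda$. We will remove the random labels one layer at a time. A layer $j$ may be treated in either of two ways, each of which defines a price and a function $a_j$ on $\mathcal P_j\times V_j$.
\begin{itemize}
\item In a \textbf{real} layer we choose $F_j\subseteq\mathcal P_j$, at price $|F_j|/M$. We set $a_j(c,g)=1/w(g)$ if $c\notin F_j$ and $g=\ell(c)$, and $a_j(c,g)=0$ otherwise.
\item In an \textbf{ideal} layer we choose $W_c\subseteq V_j$ for each $c\in\mathcal P_j$, at price $\sum_cw(W_c)/M$. We set $a_j(c,g)=1$ if $g\notin W_c$, and $a_j(c,g)=0$ otherwise.
\end{itemize}
Let $\mathrm{opt}_j$ be the minimum of the total price plus
\[
\Lambda\,\E_{z\in Z}\,\E_{e\sim\mu}\prod_{i=1}^da_i(c_i(z),e_i)
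\]
when layers $1,\dots,j$ are ideal and the rest are real. Then $\mathrm{opt}_0$ is the minimum of $|F|/M+\Lambda\omega(\overline F)$. When all layers are ideal, the objective is the average over $z$ of $w(W_z)+\Lambda\miss(W_z)$, where $W_z=\bigcup_iW_{c_i(z)}$. Thus, it suffices to prove that $\mathrm{opt}_j\le\mathrm{opt}_{j-1}+3\nu^{-2}$ for each $j$, and to take $\nu\ge3d$.

Fix $j$ and the functions $a_i$ for $i\ne j$. For $c\in\mathcal P_j$ and $g\in V_j$, define
\[
D(c,g)=\E_{z\in c}\,\E_{e\sim\mu}\Bigl[\mathbf 1_{e_j=g}\prod_{i\ne j}a_i(c_i(z),e_i)\Bigr],
\qquad
\phi(c,g)=\min\Bigl(1,\frac{\Lambda D(c,g)}{w(g)}\Bigr).
\]
The objective is linear in $a_j$. Apart from the prices of the other layers, its minimum over layer $j$ is $\E_c\phi(c,\ell(c))$ if that layer is real, and $\E_c\sum_gw(g)\phi(c,g)$ if it is ideal. We will show that with high probability,
\begin{equation}\label{eq:balance}
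\E_c\sum_gw(g)\phi(c,g)\le\E_c\phi(c,\ell(c))+3\nu^{-2}
\end{equation}
simultaneously for all functions with $a_i(c,g)\in\{0,1\}$ for $i<j$ and $a_i(c,g)\in\{0,1/w(g)\}$ for $i>j$. This family does not depend on the labeling.

Let $\tau=\nu^{-7}$. Independently keep each cell $c'$ of each layer $i\ne j$ with probability $\tau$. Multiply $a_i(c',\cdot)$ by $1/\tau$ if $c'$ is kept, and by $0$ otherwise. Let $\widetilde D$ and $\widetilde\phi$ be the resulting functions. Two points of $c$ share no other cell. Therefore, $\widetilde D(c,g)$ is an average of $Q$ independent variables in $[0,(\nu/\tau)^d]$, and its mean is $D(c,g)$. Taking $\nu\ge b$, the expected value of
\[
\E_c\sum_g|\widetilde\phi(c,g)-\phi(c,g)|
\]
is at most $\nu^3(\nu/\tau)^dQ^{-1/2}\le\nu^{-11}$. By Markov's inequality, some outcome keeps at most $3d\tau M$ cells and makes this quantity at most $\nu^{-2}$.

Such an outcome is described by its kept cells and one of at most $2^{\nu}$ zero patterns for each. The logarithm of the number of possible $\widetilde\phi$ is therefore at most
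\[
3d\tau M\bigl(\ln(1/\tau)+\nu\bigr)\le M\nu^{-5}
\]
for large $\nu$. For a fixed $\widetilde\phi$, the labels of the $M$ cells of $\mathcal P_j$ are independent. By Hoeffding's inequality, $\E_c\widetilde\phi(c,\ell(c))$ falls more than $\nu^{-2}$ below its mean $\E_c\sum_gw(g)\widetilde\phi(c,g)$ with probability at most $\exp(-2M\nu^{-4})$. Since $M\ge Q$, a union bound over $\widetilde\phi$, $j$, and $\Lambda$ has failure probability below $0.01$. Replacing $\widetilde\phi$ with $\phi$ changes each side by at most $\nu^{-2}$, which proves \eqref{eq:balance}. \qed

\subsection{Proving Lemma~\ref{lem:hash}}\label{sec:hash}

\paragraph{The group.}
Let $X_1,\dots,X_d$ be copies of $\mathbb F_2^q$, and let $X$ be their direct sum. An element $z\in Z$ consists of vectors $z_j\in X_j$ and matrices $z_{ij}\in X_i\otimes X_j$ for $i<j$. The product
\[
(zz')_j=z_j+z'_j,\qquad (zz')_{ij}=z_{ij}+z'_{ij}+z_i\otimes z'_j
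\]
makes $Z$ a group, of order $2^{dq+\binom d2q^2}$. We identify $X_j$ with the subgroup in which all coordinates other than $z_j$ vanish. The cells of $\mathcal P_j$ are the left cosets $zX_j$. Distinct subgroups $X_i$ and $X_j$ intersect trivially, so this is a frame.

Call a subspace $Y\subseteq X$ \textbf{graded} if it is a direct sum of subspaces $Y_j\subseteq X_j$. It defines the subgroup
\[
Z(Y)=\{z: z_j\in Y_j\text{ and }z_{ij}\in Y_i\otimes Y_j\text{ for all }j\text{ and all }i<j\}.
\]
The \textbf{support} $\supp(z)$ is the graded subspace spanned by the vectors $z_j$ and by the row and column spaces of the matrices $z_{ij}$. Thus $z\in Z(Y)$ exactly when $\supp(z)\subseteq Y$, and the support of a product lies in the sum of the supports. Put $\rank(z)=\dim\supp(z)$.

\paragraph{The hash.}
Choose independent uniformly random linear maps $h_j:X_j\to\mathbb F_2^{\log_2t}$, and let $Y_h=\bigoplus_j\ker h_j$. The buckets are the left cosets of $Z(Y_h)$. Points $z$ and $z'$ \textbf{collide}, meaning that they share a bucket, exactly when $\supp(z^{-1}z')\subseteq Y_h$. This has probability $t^{-\rank(z^{-1}z')}$.

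For $x,x'\in X_j$, the points $zx$ and $zx'$ collide exactly when $h_j(x)=h_j(x')$. This proves (a). It also shows that distinct points of a cell collide with probability $1/t$. If $S$ consists of $k$ points of one cell, the expected number of ordered colliding pairs, including equal pairs, is at most $k+k^2/t$. The Cauchy--Schwarz and Jensen inequalities then give
\begin{equation}\label{eq:cell}
\Gamma(S)\ge\frac{tk}{t+k}.
\end{equation}
To prove (b), we must show that collisions between different cells can be made negligible. The next lemma is the only place where we need the matrices $z_{ij}$.

\begin{lemma}\label{lem:growth}
Let $\rho\ge2$. Suppose that $y_1,\dots,y_{2\rho^3}\in Z$ have linearly independent supports, and that no two consecutive ones lie in the same subgroup $X_j$. Then their product has rank at least $\rho$.
\end{lemma}

\begin{proof}
Linear maps $\varphi_j:X_j\to X_j$ induce an endomorphism of $Z$, acting by $\varphi_j$ on $z_j$ and by $\varphi_i\otimes\varphi_j$ on $z_{ij}$. It preserves each subgroup $X_j$ and does not increase rank. Say that $z$ \textbf{uses} layer $j$ if its support has a nonzero component in $X_j$. The image of $z$ uses only layers that $z$ uses. Since the supports of the $y_i$ are graded and independent, we can choose such an endomorphism to fix any prescribed $y_i$ and send the others to the identity. Thus, every ordered subproduct is an image of the full product.

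Put $g_i=y_{2i-1}y_{2i}$. These $\rho^3$ elements have independent supports. None lies in a subgroup $X_j$, since otherwise both of its factors, being images of it, would lie there too. Hence for each $i$ there are layers $j<j'$ such that one of the following holds:
\begin{enumerate}
\item[(1)] $(g_i)_{jj'}\ne0$.
\item[(2)] $(g_i)_{jj'}=0$, but $(g_i)_j\ne0$ and $(g_i)_{j'}\ne0$.
\end{enumerate}
Suppose that the full product has rank less than $\rho$. Then it uses fewer than $\rho$ layers, which include all layers used by any $g_i$. There are fewer than $\rho^2$ choices of a pair of these layers and a case, so some set $I$ of at least $\rho+1$ indices makes the same choice. The $(j,j')$ matrix of the subproduct over $I$ is
\[
\sum_{i\in I}(g_i)_{jj'}+\sum_{\substack{i,i'\in I\\ i<i'}}(g_i)_j\otimes(g_{i'})_{j'} .
\]
In bases adapted to the independent supports, this matrix is block upper triangular. In case (1), its diagonal blocks are nonzero, so its rank is at least $|I|$. In case (2), it is a strictly upper triangular matrix of ones with respect to independent vectors, and has rank $|I|-1$. Either way the subproduct has rank at least $\rho$, which is a contradiction.
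\end{proof}

\begin{lemma}\label{lem:leaf}
Let $\zeta=b^{-\eps/3}$. Every nonempty $S\subseteq Z$ with $|S|\le b$ has a point $z$ and a layer $j$ such that $z$ collides with some point of $S\setminus zX_j$ with probability at most $\zeta$.
\end{lemma}

\begin{proof}
Put $r=\lceil2/\eps\rceil$, $\rho=2r^2$, and $L=2\rho^3$. These depend only on $\eps$. Call $z'\in S$ a \textbf{neighbor} of $z\in S$ if $1\le\rank(z^{-1}z')\le r$, and call $\supp(z^{-1}z')$ its support. The probability that $z$ collides with another point of $S$ which is not a neighbor is at most $bt^{-r}\le1/b$.

Suppose that for some $z$ and $j$, there is a set of at most $b^{\eps/2}$ nonzero vectors of $X$ which meets the support of every neighbor outside $zX_j$. A collision with such a neighbor requires one of these vectors to lie in $Y_h$, and each does so with probability at most $1/t$. The total collision probability is then at most $b^{\eps/2}/t+1/b\le\zeta$, as required.

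Suppose instead that there is no such set for any $z$ and $j$. Each support has fewer than $2^r$ nonzero vectors. So for every $z$ and $j$, we can successively select
\[
K=\lfloor b^{\eps/2}/2^r\rfloor
\]
neighbors outside $zX_j$ whose supports pairwise intersect only in $0$. Any subspace of dimension $k$ intersects at most $2^k$ of these $K$ supports nontrivially.

Take a random walk of $L$ steps in $S$ from a fixed point $z^0$. From the current point, move to a uniformly random one of the $K$ selected neighbors. Here $j$ is the layer for which the previous step lies in $X_j$ if there is one, and is $1$ otherwise. Write the points as $z^i=z^{i-1}y_i$, and let $Y^i=\supp(y_i)$. No two consecutive steps lie in the same $X_j$. For large $b$, the subspaces $Y^i$ are linearly independent with probability at least $1-L2^{rL}/K\ge1/2$.

Since $|S|\le b$, there is a point $z^*$ such that, with probability at least $1/(2b)$, the $Y^i$ are independent and the walk ends at $z^*$. Call this event $\mathcal E$, and let $Y^*=\supp((z^0)^{-1}z^*)$. This is a fixed subspace. On $\mathcal E$ it lies in $Y^1+\dots+Y^L$, so its dimension is at most $rL$. By Lemma~\ref{lem:growth}, its dimension is at least $\rho$.

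Call step $i$ \textbf{predictable} if $Y^i$ intersects $Y^*+Y^1+\dots+Y^{i-1}$ nontrivially. If $P$ steps are predictable, then adding the $Y^i$ to $Y^*$ one at a time shows that
\[
\dim(Y^*+Y^1+\dots+Y^L)\ge\rho+\sum_i\dim Y^i-rP .
\]
On $\mathcal E$, the left side equals $\sum_i\dim Y^i$, so $P\ge\rho/r=2r$. However, given the earlier steps, each step is predictable with probability at most $2^{2rL}/K$. Therefore,
\[
\frac1{2b}\le\Pr[\mathcal E]\le\binom{L}{2r}\Bigl(\frac{2^{2rL}}{K}\Bigr)^{2r}=O_\eps(b^{-2}),
\]
which is false for large $b$.
\end{proof}

\paragraph{Splitting a set into pieces.}
We can now prove (b). Repeatedly apply Lemma~\ref{lem:leaf} to what remains of $S$, assigning the point $z$ to the cell $zX_j$ and removing it. A piece consists of all points assigned to one cell.

Call a point of $S\cap c$ \textbf{foreign} to the cell $c$ if it was assigned to another cell. We claim that $c$ has at most $2\zeta t+1$ foreign points. Let $z'$ be the first one removed, and consider any $k\le t$ of the others. They were present when $z'$ was removed, and they lie outside its assigned cell, since two cells share at most one point. Their collisions with $z'$ have probability $1/t$ each. These events are pairwise independent, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent. By inclusion--exclusion, at least one occurs with probability at least $k/t-k^2/(2t^2)\ge k/(2t)$. Hence $k\le2\zeta t$. Since $\zeta<1/2$, the claim follows.

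Call a point \textbf{lost} if it collides with a point of another piece which was removed later. Such a point is either outside the assigned cell or foreign to it. So each point is lost with probability at most $\zeta+(2\zeta t+1)/t\le4\zeta$. Two points from different pieces, neither of them lost, never collide.

From the piece of size $k_i$, choose a subset $S_i$ of size $k_i'=\min(k_i,\lceil t/\eps\rceil)$. Discarding the lost points of $S_i$ and using \eqref{eq:cell}, we obtain
\[
\Gamma(S)\ge\sum_i\bigl(\Gamma(S_i)-4\zeta k_i'\bigr)\ge\sum_i\frac{tk_i'}{t+k_i'}\Bigl(1-4\zeta\bigl(1+k_i'/t\bigr)\Bigr).
\]
Since $k_i'/t\le1+1/\eps$, the last factor is at least $1-\eps$ for large $b$. Finally, $k_i'/(t+k_i')\ge(1-\eps)k_i/(t+k_i)$, because either $k_i'=k_i$ or $k_i'\ge t/\eps$. This proves (b). \qed

\end{document}
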